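\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cF}{\mathcal{F}}
\makeatletter
\renewcommand{\@biblabel}[1]{}
\makeatother

\begin{document}

\begin{center}
{\Large Minimax Exponents for Robust and Smooth\\[3pt] Bias-Reduced Estimation of the Tail Index}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent We consider Pareto-type distributions whose local tail index is, on a fixed upper part of the distribution, a constant plus arbitrarily many powers. The coefficients have a bounded absolute sum, and the unknown exponents lie in a given closed set $E\subset\{\re p\geq\rho\}$, $\rho>0$. When a fraction $\varepsilon=n^{-a}$, $0<a\leq1$, of the sample is arbitrary, the minimax error for the tail index is $n^{-r(a)+o(1)}$, where $r(a)$ is the value of an obstacle problem for subharmonic functions. A kernel estimator with a smooth plot attains this rate. For $E=[\rho,\infty)$ we compute $r$, and the bounds match up to logarithms. The rate is then $\varepsilon^{(2/\pi)\arccos(1/(1+\rho))}$ if $\varepsilon\geq n^{-1/2}$. For a range of smaller $\varepsilon$, it is slower by a power of $n$ than both the rate without outliers and the rate without sampling noise. We characterize the sets $E$ for which such a range exists.\medskip

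\noindent\textbf{Keywords:} Bias reduction; Extreme value index; Harmonic measure; Minimax rate; Robustness.\smallskip

\noindent\textbf{AMS 2020 Subject Classification:} 62G32; 62G35; 62C20; 31A15.

\section{\textbf{Introduction}}\label{sec1}

\noindent Consider independent positive random variables $X_1,\dots,X_n$ with order statistics $X_{1:n}\leq\dots\leq X_{n:n}$. Their common distribution function $F$ is of Pareto type, that is, $1-F$ varies regularly at infinity with index $-1/\gamma$ for some $\gamma>0$. Many estimators of the tail index $\gamma$ are weighted sums of log-spacings,
\begin{equation}\label{T}
\sum_{i=1}^{n-1}W\Big(\frac ik\Big)\log\frac{X_{n-i+1:n}}{X_{n-i:n}},
\end{equation}
where $W$ vanishes outside $[0,1]$. The estimator of Hill (1975) has $W(s)=s$. Up to the discretization of the weights, the kernel estimators of Cs\"org\H{o} \textit{et al.} (1985) have kernel $W(s)/s$, and the least squares estimators of H\"usler \textit{et al.} (2006) have weight function $W'$. Weights that vanish smoothly at $1$ remove the zigzag of Hill's plot.\medskip

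\noindent A second line of work protects the estimate against outliers. Kim and Lee (2008) and Ghosh (2017) used the density power divergence of Basu \textit{et al.} (1998). Ruckdeschel and Horbenko (2013) gave optimally robust estimators in the parametric generalized Pareto model. Bhattacharya \textit{et al.} (2017) showed that a trimmed Hill estimator keeps the usual rate when $o(k)$ top observations are discarded. Mancer \textit{et al.} (2025) joined the two lines by placing rank weights inside the divergence. They proved consistency and asymptotic normality for uncontaminated samples, and they studied contaminated Burr and Fr\'echet samples by simulation.\medskip

\noindent For a second-order parameter $-\rho$, the bias and the standard deviation of such semiparametric estimators balance at $n^{-\rho/(1+2\rho)}$. This rate is optimal when only the size of the second-order term is restricted (Hall and Welsh, 1984; Drees, 2001). However, Burr and Fr\'echet tails have more structure, since they are convergent sums of powers. Bias reduction exploits the first term of such a sum (Feuerverger and Hall, 1999), and Dierckx \textit{et al.} (2013) made it robust. Recently, Zhou (2026) obtained uniform results, without outliers, for a fixed number of terms whose exponents are multiples of one unknown number.\medskip

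\noindent This leaves a basic question. How much bias can be removed, by any weights or by any other method, when the sample contains outliers and neither the exponents nor their number are known? We answer it at the level of the exponent of the minimax rate. We assume that the expansion holds on a fixed upper part of the distribution, with coefficients of bounded absolute sum and exponents in a given closed set $E\subset\{\re p\geq\rho\}$.

For unknown real exponents, $E=[\rho,\infty)$, and a small fraction $\varepsilon\geq n^{-1/2}$ of outliers, the minimax error is
\[
\varepsilon^{\frac2\pi\arccos\frac1{1+\rho}}
\]
up to powers of $\log(1/\varepsilon)$. For $\rho=1$ this is $\varepsilon^{2/3}$, whereas a bound on the size of the bias alone allows no better than $\varepsilon^{1/2}$. With few outliers the error is $n^{-(1/\pi)\arccos(1/(1+2\rho))}$ up to logarithms, which is faster than the Hall--Welsh rate. Between these two regimes lies a third, in which the error exceeds both expressions by a power of $n$. So the general lower bound of Chen \textit{et al.} (2018), which is the maximum of the two, is not attained here. The third regime exists for every real set $E$ of positive capacity. The rates are attained by an estimator of the form \eqref{T} with signed weights and $k$ proportional to $n$.\medskip

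\noindent Several of our tools are borrowed. The duality between linear estimators and two-point bounds is in the spirit of Donoho and Liu (1991). Moitra and Saks (2013) and Polyanskiy \textit{et al.} (2017) evaluated such dual programs by complex analysis in population recovery. An exponent of arcsine type appears in the work of Brown and Grabovsky (2024) on extrapolating completely monotone functions. We pass from subharmonic to holomorphic functions as Demailly (1992) did, and we treat an unknown $\varepsilon$ by the method of Lepskii (1990). For density estimation, Liu and Gao (2019) found a conflict between adapting to smoothness and adapting to contamination; Theorem \ref{Th4}(i) is of the same kind.\medskip

\noindent Section \ref{sec2} describes the model, and Section \ref{sec3} defines the estimator. The theorems are stated in Section \ref{sec4}, illustrated in Section \ref{sec5} and proved in Section \ref{sec6}. The auxiliary results are in Section \ref{sec7}.

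\section{\textbf{Power expansions and contamination}}\label{sec2}

\noindent Write $Q(s):=F^{\leftarrow}(1-s)$ and let $\gamma_F(s):=-s(\log Q)'(s)$ be the local tail index. Fix $0<s_0<1$, $M>0$, $\overline\gamma>0$ and a set $E\subset\{p\in\mathbb C:\re p\geq\rho\}$, where $\rho>0$. The class $\cF(E)$ consists of the continuous distribution functions on $(0,\infty)$ for which $Q$ is continuously differentiable on $(0,s_0)$ and
\begin{equation}\label{class}
\gamma_F(s)=\gamma+\re\sum_j c_j\,(s/s_0)^{p_j},\qquad 0<s<s_0,
\end{equation}
with $0<\gamma\leq\overline\gamma$, $p_j\in E$, $c_j\in\mathbb C$ and $\sum_j|c_j|\leq M$. The sum may be finite or infinite. Such an $F$ is of Pareto type with tail index $\gamma$.

The Burr law $1-(1+x^{1/\delta})^{-\delta/\gamma}$ has $\gamma_F(s)=\gamma\sum_{j\geq0}s^{j\gamma/\delta}$. The Fr\'echet law has $\gamma_F(s)=-\gamma s/\{(1-s)\log(1-s)\}$, which is analytic for $|s|<1$. For suitable $M$ and $\overline\gamma$, both belong to $\cF([\rho,\infty))$ when $\rho\leq\min(1,\gamma/\delta)$. Complex exponents describe log-periodic terms. In every case $|\gamma_F(s)-\gamma|\leq M(s/s_0)^\rho$.\medskip

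\noindent For $1/n\leq\varepsilon<1$, we observe positive values $Z_1,\dots,Z_n$ generated in one of two ways.

\begin{itemize}
\item $[C1]$ An adversary inspects $X_1,\dots,X_n$ and replaces fewer than $n\varepsilon$ of them. For $\varepsilon=1/n$ the sample is uncontaminated.
\item $[C2]$ The $Z_i$ are independent with law $(1-\varepsilon)F+\varepsilon H$, where $H$ is arbitrary (Huber, 1964).
\end{itemize}

\noindent In either model, $R_n(\varepsilon)$ is the infimum over all estimators of the root mean squared error, maximized over $F\in\cF(E)$ and over the contamination. We put
\[
L:=\log(1/\varepsilon),\qquad a:=L/\log n\in(0,1],\qquad e(s):=\varepsilon+\sqrt{s/n}.
\]

\section{\textbf{Weighted estimation of the tail index}}\label{sec3}

\noindent Fix $0<v_0<s_0/2$. For real $k\in[v_0n,s_0n/2]$, let $T_k(W)$ be the statistic \eqref{T} computed from $Z_1,\dots,Z_n$. Define $DW(s):=sW'(s)$,
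\[
\widehat W(p):=\int_0^1W(s)s^{p-1}ds,\qquad
\|W\|:=\sup_{p\in E}|\widehat W(p)|+\sup_{s>0}e(s)|W'(s)|.
\]
The first term of $\|W\|$ controls the bias due to \eqref{class}. The second controls the effect of outliers and of sampling, because these move the empirical tail probability at level $s$ by about $e(s)$. Note also that
\begin{equation}\label{der}
k\,\frac{\partial}{\partial k}T_k(W)=-T_k(DW).
\end{equation}

Let $V_n(\varepsilon)$ be the infimum of $\|W\|+\|DW\|$ over the real functions $W\in C^2(0,\infty)$ that vanish outside $[L^3\varepsilon,1]$ and satisfy $\widehat W(0)=1$. This is a convex program that does not involve the data. We take any feasible $W$ whose value is at most $2V_n(\varepsilon)$ and set
\[
\widehat\gamma_{k,\varepsilon}:=T_k(W).
\]

\section{\textbf{Main results}}\label{sec4}

\noindent We use the following conditions on the set of exponents.

\begin{itemize}
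\item $[A1]$ $E$ is a nonempty closed subset of $\{\re p\geq\rho\}$, $\rho>0$, symmetric about the real axis.
\item $[A2]$ For some $d\in(0,1)$, every circle with centre in $E$ and radius less than $d$ meets $E$.
\end{itemize}

\noindent Condition $[A2]$ holds for half-lines, half-planes and finite unions of nondegenerate intervals. It serves only to sharpen a remainder.

Let $\Omega_\sigma:=\{\re p>-\sigma\}$. A subharmonic function $w$ on $\Omega_1$ is called \textit{admissible} if
\begin{equation}\label{adm}
w\leq a\ \text{ on }\Omega_1,\qquad w\leq\tfrac12\ \text{ on }\{\re p\geq-\tfrac12\},\qquad w\leq0\ \text{ on }E.
\end{equation}
The three constraints represent the outliers, the sampling noise and the bias. Define
\[
r(a)=r_E(a):=\sup\{w(0):w\text{ is admissible}\}.
\]
Below, $c$, $C$, $\varepsilon_0$ and $\Theta$ are positive and depend only on $E$, $s_0$, $M$, $\overline\gamma$ and $v_0$. The values of $c$ and $C$ may change from line to line.

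\begin{theorem}\label{Th1}
(minimax rate) Assume $[A1]$. There are $\varepsilon_0$ and a nondecreasing function $\Theta$, with $\log\Theta(L)=o(L)$ as $L\to\infty$, such that the following holds for all $n$ and $1/n\leq\varepsilon\leq\varepsilon_0$, under $[C1]$ and under $[C2]$.
\begin{enumerate}
\item[(i)] $c\,L^{-1}n^{-r(a)}\leq R_n(\varepsilon)\leq C\,\Theta(L)\,n^{-r(a)}$.
\item[(ii)] For every $F\in\cF(E)$ and every contamination, with probability at least $1-n^{-2}$,
\[
\sup_{v_0n\leq k\leq s_0n/2}\Big\{|\widehat\gamma_{k,\varepsilon}-\gamma|+k\Big|\frac{\partial\widehat\gamma_{k,\varepsilon}}{\partial k}\Big|\Big\}\leq\Theta(L)\,n^{-r(a)}.
\]
\item[(iii)] The upper bound in (i) is attained by an estimator that does not depend on $\varepsilon$.
\end{enumerate}
If $[A2]$ also holds, one may take $\Theta(L)=CL^7$.
\end{theorem}

\noindent By (ii), no choice of $k$ is needed within the stated range, and the increments of the plot are smaller than the error bound by a factor $k$. A small fixed proportion $\varepsilon$ is allowed. We next compute $r$ when the exponents are only known to be real and at least $\rho$.

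\begin{theorem}\label{Th2}
(unknown real exponents) Let $E=[\rho,\infty)$ and $a_1:=\frac12+\frac1{\pi(1+2\rho)}$. Then
\[
r(a)=\begin{cases}
\dfrac{2a}{\pi}\arccos\dfrac1{1+\rho}, & 0<a\leq\frac12,\\[10pt]
\dfrac1\pi\arccos\dfrac{\tan\varphi}{\tan\theta}+\dfrac{2a-1}{\pi}\arccos\dfrac{\sin\varphi}{\sin\theta}, & \frac12<a<a_1,\\[10pt]
\dfrac1\pi\arccos\dfrac1{1+2\rho}, & a_1\leq a\leq1,
\end{cases}
\]
where $0<\varphi<\theta<\pi/2$ are the unique solutions of
\begin{equation}\label{angles}
\theta+\frac{\sin\theta}{2a-1}=\pi(1+\rho),\qquad \varphi+\frac{\cos\theta\tan\varphi}{2a-1}=\pi.
\end{equation}
For $\frac12<a<a_1$, the second expression is strictly smaller than both the first and the third.
\end{theorem}

\noindent For any $E$ satisfying $[A1]$, put $\omega:=2r(1/2)$. Lemma \ref{Lr} shows that $r(a)=\omega a$ for $a\leq1/2$, and that
\begin{equation}\label{naive}
r(a)\leq\min\{\omega a,\ r(1)\},\qquad 0<a\leq1.
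\end{equation}
Thus the rate is $\varepsilon^{\omega+o(1)}$ with unlimited data, and it is $n^{-r(1)+o(1)}$ without outliers. Recall that a polar set is one of logarithmic capacity zero; countable sets are polar.

\begin{theorem}\label{Th3}
(interaction of outliers and noise) Assume $[A1]$. Equality holds in \eqref{naive} for every $a$ if and only if there is $\beta\in(0,\infty]$ such that $E\cap\{\re p<\beta\}$ is polar and, when $\beta<\infty$, $E$ contains the line $\re p=\beta$. In that case
\[
r(a)=\min\Big\{\frac{a\beta}{1+\beta},\ \frac{\beta}{1+2\beta}\Big\},
\]
read as $\min\{a,1/2\}$ for $\beta=\infty$. In all other cases, in particular when $E$ is real and not polar, \eqref{naive} is strict on a nonempty open interval.
\end{theorem}

\noindent Under $[C2]$, the lower bound of Chen \textit{et al.} (2018) is the larger of the uncontaminated rate and the greatest difference of indices between two laws of the class at total variation distance at most $\varepsilon/(1-\varepsilon)$. Two such laws have a common contamination, so this difference is at most $2\inf_nR_n(\varepsilon)\leq\varepsilon^{\omega+o(1)}$. Their bound therefore misses $R_n(n^{-a})$ by a power of $n$ whenever \eqref{naive} is strict.

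The last theorem describes two costs of optimal bias reduction.

\begin{theorem}\label{Th4}
(costs of optimality) Consider model $[C1]$.
\begin{enumerate}
\item[(i)] Assume $[A1]$ and $1/n\leq\varepsilon\leq\varepsilon_0$. Every estimator has root mean squared error at least $cL^{-1}n^{-r(a)}$, either on an uncontaminated sample from some $F\in\cF(E)$ or on a contaminated sample from an exact Pareto law.
\item[(ii)] Let $E=[\rho,\infty)$, and fix $a\in(0,1]$ and $\kappa\in(0,1)$. There is $r'<r(a)$ such that, for large $n$ and $\varepsilon=n^{-a}$, every estimator that uses only the $\lfloor n^\kappa\rfloor$ largest observations has maximal root mean squared error at least $n^{-r'}$.
\end{enumerate}
\end{theorem}

\noindent Take $E=[\rho,\infty)$ and $a<a_1$. By (i), an estimator with the optimal uncontaminated rate has error at least $n^{-r(a)-o(1)}$ on contaminated Pareto data, although $n^{-\min(a,1/2)+o(1)}$ is attainable there. Part (ii) applies to the estimator of Mancer \textit{et al.} (2025), with any tuning parameter and weight function, whenever $k+1\leq n^\kappa$.

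\section{\textbf{Numerical illustration}}\label{sec5}

\noindent The table evaluates Theorem \ref{Th2} for the half-line and Theorem \ref{Th3} for the half-plane. For the half-plane, $r(1)$ is the Hall--Welsh exponent. These are values of the formulas; no simulation was carried out.

\begin{center}
\begin{tabular}{|c|cc|cc|}\hline
& \multicolumn{2}{c|}{$E=\{\re p\geq\rho\}$} & \multicolumn{2}{c|}{$E=[\rho,\infty)$}\\
$\rho$ & $r(1)$ & $\omega$ & $r(1)$ & $\omega$\\\hline
$1/4$ & $0.167$ & $0.200$ & $0.268$ & $0.410$\\
$1/2$ & $0.250$ & $0.333$ & $0.333$ & $0.535$\\
$1$ & $0.333$ & $0.500$ & $0.392$ & $0.667$\\
$2$ & $0.400$ & $0.667$ & $0.436$ & $0.784$\\\hline
\end{tabular}
\end{center}\smallskip

\noindent The relative gain is greatest for small $\rho$. As $\rho\to0$, the exponents are of order $\sqrt\rho$ for the half-line and of order $\rho$ for the half-plane. The interaction is numerically modest. For $\rho=1$ the two terms of \eqref{naive} meet at $a\approx0.588$, where $r(a)\approx0.386$ instead of $0.392$. For $\rho=1/4$ they meet at $a\approx0.654$, where $r(a)\approx0.259$ instead of $0.268$.

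\section{\textbf{Proofs}}\label{sec6}

\noindent We use standard facts of planar potential theory from Ransford (1995). In particular, the maximum principle for subharmonic functions that are bounded above allows us to ignore the boundary point $\infty$ in the domains below.

For $\sigma\in\{1/2,1\}$, let $u_\sigma$ be the upper envelope of the subharmonic functions on $\Omega_\sigma$ that are at most $1$ everywhere and at most $0$ on $E$. By Perron's argument, $u_\sigma$ is harmonic on $\Omega_\sigma\setminus E$. Also,
\begin{equation}\label{ubound}
\max\Big\{0,\frac{\rho-\re p}{\rho+\sigma}\Big\}\leq u_\sigma(p)\leq1.
\end{equation}
For $0\leq t<a$, let $r^{(t)}(a)$ be the supremum of $w(0)$ over the admissible $w$ that also satisfy
\begin{equation}\label{extra}
w(p)\leq a-t(1+\re p)\quad\text{on }\Omega_1.
\end{equation}
Thus $r^{(0)}=r$. We write $\TV$ for the total variation distance and $\KL$ for the Kullback--Leibler divergence.

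\subsection{Proof of Theorem \ref{Th1}}\label{sec61}

\textit{Upper bounds.} Apply Lemma \ref{Lerr} to $W$ and to $DW$. We have $\widehat W(0)=1$ and $\widehat{DW}(0)=0$. By \eqref{der}, the supremum in (ii) is therefore at most $CL^2V_n(\varepsilon)$ on the event of Lemma \ref{Ldev}. By Proposition \ref{PW}, this is at most
\[
CL^7\exp\{L\Delta(L^{-2})\}\,n^{-r(a)}.
\]
By Lemma \ref{Lthick}, $L\Delta(L^{-2})$ is $o(L)$, and it is bounded under $[A2]$. Taking for $\Theta$ a nondecreasing majorant of the prefactor proves (ii). Truncate the estimator to $[0,\overline\gamma]$. The exceptional event then adds at most $\overline\gamma/n$ to its root mean squared error. Since $r(a)\leq1/2$, the upper bound in (i) follows.

For (iii), fix $k=s_0n/2$ and consider the levels $\varepsilon_j:=2^{-j}\varepsilon_0\geq1/n$, $j\geq0$, with the corresponding $L_j$ and $a_j$. Let $I_j$ be the closed interval with centre $\widehat\gamma_{k,\varepsilon_j}$ and radius $\Theta(L_j)n^{-r(a_j)}$. The estimator is the midpoint of the last nonempty intersection $I_0\cap\dots\cap I_j$, truncated to $[0,\overline\gamma]$. Given $\varepsilon$, choose $j$ with $\varepsilon\leq\varepsilon_j<2\varepsilon$. On the event of Lemma \ref{Ldev}, all of $I_0,\dots,I_j$ contain $\gamma$. So the error is at most the length of $I_j$. As $r$ is $1$-Lipschitz, this length is at most $4\Theta(L)n^{-r(a)}$.\medskip

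\noindent\textit{Lower bound.} With Theorem \ref{Th4} in view, we work with any $t\in[0,a)$; only $t=0$ is needed here. Put $v:=n^{-t}$ and $\delta:=\frac12n^{-\max(r^{(t)}(a),0)}$. Let $h=\delta+P$ be given by Lemma \ref{Ldual}. Then $|h|\leq2$ on $(0,1]$, and $|h(s)|\leq e(s)/s$ on $[\varepsilon,v]$. Set
\[
\gamma_0:=\overline\gamma/2,\qquad \lambda:=L^{-1}\min(1/100,M/\gamma_0),\qquad s_1:=\min(v,n\varepsilon^2)\geq\varepsilon,
\]
\[
g(s):=\lambda h(s/s_0)\,\mathbb I_{\{s<s_0v\}},\qquad g_*(s):=g(s)\,\mathbb I_{\{s>s_0s_1\}}.
\]
Let $F_0$, $F_{g_*}$ and $F_g$ be the laws of Lemma \ref{LKL}. We have $|h(s)|\leq2(ns)^{-1/2}$ for $s_1<s<v$, and $|h(s)|\leq2\min(1,\varepsilon/s)$ for $s\leq s_1$. That lemma gives, for $L\geq1$,
\begin{equation}\label{two}
n\KL(F_{g_*},F_0)\leq4\lambda^2L\leq\frac1{32},\qquad \TV(F_g,F_{g_*})\leq6\lambda\varepsilon(1+L)\leq\frac\varepsilon8.
\end{equation}
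The tail indices of $F_g$ and $F_0$ differ by $\gamma_0\lambda\delta$. For $t=0$, both laws belong to $\cF(E)$.

Consider $[C1]$. A maximal coupling gives a Markov kernel that carries $F_{g_*}$ to $F_g$ and moves an $F_{g_*}$-distributed point with probability at most $\varepsilon/8$. The adversary applies it independently to every observation, and cancels all changes if at least $n\varepsilon$ points were moved. For input law $F_{g_*}^{\otimes n}$, Markov's inequality shows that the output law is within $1/8$ of $F_g^{\otimes n}$ in total variation. By \eqref{two} and Pinsker's inequality, $F_0^{\otimes n}$ is within $1/8$ of $F_{g_*}^{\otimes n}$. Hence
\begin{equation}\label{mimic}
\TV\big(\text{law of the contaminated }F_0\text{-sample},\ F_g^{\otimes n}\big)\leq1/4.
\end{equation}

Consider $[C2]$. Let $N$ be a positive measure of mass $\varepsilon$ that dominates the positive part of the signed measure $(1-\varepsilon)(F_g-F_{g_*})$. Then $(1-\varepsilon)F_{g_*}+N$ is a contamination of $F_g$, and $(1-\varepsilon)F_0+N$ is a contamination of $F_0$. By convexity, their divergence is at most $\KL(F_{g_*},F_0)$. So their $n$-fold products are within $1/8$ in total variation.

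Suppose that two laws of the data are within $1/2$ in total variation. Under one of them, any estimator errs by at least half the difference of the indices with probability at least $1/4$. In both models we conclude that $R_n(\varepsilon)\geq\gamma_0\lambda\delta/4$ for $t=0$, which is the lower bound in (i). \qed

\subsection{Proof of Theorem \ref{Th2}}

The function $\arccos$ maps the right half-plane, slit along $[1,\infty)$, onto the strip $0<\re z<\pi/2$. By the maximum principle,
\[
u_\sigma(p)=\frac2\pi\re\arccos\frac{p+\sigma}{\rho+\sigma}.
\]
In each range of $a$ we exhibit an admissible $w^*\geq0$ that is harmonic on $\Omega_{1/2}\setminus E$ and dominates every admissible function there. Then $r(a)=w^*(0)$. Put $\nu:=2a-1$ and $p=x+iy$.\medskip

\noindent\textit{The case $a\leq1/2$.} Take $w^*=au_1$.\medskip

\noindent\textit{The case $a\geq a_1$.} Take $w^*=u_{1/2}/2$ for $x>-1/2$, and $w^*=\frac12-\nu(x+\frac12)$ for $-1<x\leq-1/2$. On the line $x=-1/2$, the derivative $\partial_xw^*$ from the left is $-\nu$. From the right it is
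\[
-\frac1{\pi\sqrt{(\rho+1/2)^2+y^2}}\geq-\frac2{\pi(1+2\rho)}\geq-\nu.
\]
So $w^*$ is subharmonic, and hence admissible. It dominates by the definition of $u_{1/2}$.\medskip

\noindent\textit{The case $1/2<a<a_1$.} The left side of the first equation in \eqref{angles} increases from $0$ to $\pi/2+1/\nu$, and this exceeds $\pi(1+\rho)$. So $\theta$ exists and is unique. The left side of the second equation increases from $0$ and equals $\pi(1+\rho)$ at $\varphi=\theta$. So $\varphi\in(0,\theta)$ exists and is unique. Put $b:=\tan\theta$, $\tau:=(1+\nu/\cos\theta)^{1/2}$ and
\[
p(\zeta):=-1+\frac1\pi\Big(\frac{\zeta\cos\theta}{\nu}+\arctan\zeta\Big),\qquad
p'(\zeta)=\frac{\cos\theta}{\pi\nu}\,\frac{\zeta^2+\tau^2}{\zeta^2+1},\qquad\re\zeta>0.
\]
Follow the boundary point $\zeta=iz$, with $z$ real. For $|z|<1$, $p$ runs through the line $x=-1$. As $z$ goes from $1$ to $\tau$, $p$ descends the line $x=-1/2$ from infinity to a height $y_0>0$. For $z>\tau$ it climbs back. Thus $p(\zeta)$ is the Schwarz--Christoffel map of the right half-plane onto $\Omega_1\setminus S$, where
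\[
S:=\{-\tfrac12+iy:|y|\geq y_0\}.
\]
The left side of $S$ corresponds to $1<|z|<\tau$, and the right side to $|z|>\tau$. By \eqref{angles}, $[b,\infty)$ is mapped onto $E$, and $\tan\varphi$ is mapped to $0$.

Next, $\xi:=\zeta/\sqrt{b^2-\zeta^2}$ maps the right half-plane, slit along $[b,\infty)$, onto the right half-plane. It takes the imaginary axis to the segment $(-i,i)$, and it takes that segment to $(-i\cos\theta,i\cos\theta)$. Set
\[
\Phi:=\frac1\pi\Big(\arctan\frac1\xi+\nu\arctan\frac{\cos\theta}{\xi}\Big),\qquad w^*:=\re\Phi.
\]
As a function of $p$, $w^*$ is bounded and harmonic on $\Omega_1\setminus(S\cup E)$. Its boundary values are $a$ on the line $x=-1$, $1/2$ on $S$, and $0$ on $E$. We extend it continuously to $\Omega_1$. By the maximum principle, $0\leq w^*\leq a$, and $w^*$ dominates every admissible function.

It remains to show that $w^*$ is admissible. Differentiation gives
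\begin{equation}\label{grad}
\frac{d\Phi}{d\zeta}=-\frac{\zeta^2+\tau^2}{\pi(\zeta^2+1)\sqrt{b^2-\zeta^2}},\qquad
\partial_xw^*-i\partial_yw^*=\frac{d\Phi}{dp}=-\frac{\nu}{\cos\theta\sqrt{b^2-\zeta^2}}.
\end{equation}
At $\zeta=iz$ we get $\partial_xw^*=-\nu/(\cos\theta\sqrt{b^2+z^2})$, which increases with $|z|$. So $\partial_xw^*$ jumps upward across $S$, and $w^*$ is subharmonic there. The two tips of $S$ are removable by continuity. On $E$ the submean inequality holds because $w^*\geq0$.

For $\zeta$ in the first quadrant, \eqref{grad} gives $\partial_yw^*>0$. By symmetry, $w^*<1/2$ on the open segment between the two tips. Hence $w^*\leq1/2$ on the whole line $x=-1/2$, and by the maximum principle also to its right. So $w^*$ is admissible. Evaluating $\Phi$ at $\zeta=\tan\varphi$ gives the stated formula.

Finally, $au_1-w^*$ is nonnegative and superharmonic on $\Omega_1\setminus E$. It is positive far out on $S$, where $u_1\to1$. Likewise, $u_{1/2}/2-w^*$ is nonnegative and harmonic on $\Omega_{1/2}\setminus E$, and it is positive near $p=-1/2$. By the strong minimum principle, both functions are positive at $0$. This proves the strict inequalities. \qed

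\subsection{Proof of Theorem \ref{Th3}}

Suppose that $\beta$ exists, and let $m$ be the minimum displayed in the theorem. There is a subharmonic $\psi\leq0$ on $\Omega_1$ that equals $-\infty$ on the polar set $E\cap\{\re p<\beta\}$ and is finite at $0$ (Armitage and Gardiner, 2001, Section 5.1). For every $\eta>0$, the function $m(1-\re p/\beta)+\eta\psi$ is admissible. Hence $r(a)\geq m$. The maximum principle in a strip gives $u_\sigma(0)\leq\beta/(\beta+\sigma)$, read as $1$ for $\beta=\infty$. By Lemma \ref{Lr}, the right side of \eqref{naive} is then at most $m$. So equality holds.

For the converse, let $a_*:=r(1)/\omega$, which lies in $[1/2,1]$. Suppose that equality holds at $a_*$. The functions $h_1:=a_*u_1$ and $h_2:=u_{1/2}/2$ are harmonic on the strip $-1/2<\re p<\rho$, and both equal $r(a_*)$ at $0$. Every admissible $w$ lies below $\min(h_1,h_2)$. By the submean inequality, the mean of $\min(h_1,h_2)$ over a small disc about $0$ is at least $r(a_*)$. But this is also the mean of $h_1$ and of $h_2$. So $h_1=h_2$ on the disc, and therefore on the strip.

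By \eqref{ubound}, $u_1$ then equals $1/(2a_*)$ on the line $\re p=-1/2$, and it tends to $1$ on the line $\re p=-1$. Being bounded and harmonic, it is affine between these lines. Let $U$ be the component of $\Omega_1\setminus E$ that contains $0$. By analytic continuation, there is $\beta\in(0,\infty]$ with
\[
u_1(p)=1-\frac{1+\re p}{1+\beta},\qquad p\in U.
\]
Since $u_1\geq0$, the open set $U$ lies in $\Sigma:=\{-1<\re p<\beta\}$.

On $U$, the function $u_1$ is dominated by the Perron solution with data $0$ on $\partial U\cap E$ and $1$ on the rest of the boundary. So $u_1$ tends to $0$ at every regular point of $\partial U\cap E$. It follows that all points of $\partial U\cap\Sigma$ are irregular, and by Kellogg's theorem this set is polar. A relatively closed polar set does not disconnect $\Sigma$. Hence $U=\Sigma\setminus\partial U$, and $E\cap\Sigma$ is polar. If $\beta<\infty$, the line $\re p=\beta$ lies in $\partial U$, and hence in $E$.

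Thus, when no $\beta$ exists, \eqref{naive} is strict at $a_*$. By continuity, it is strict on an interval. \qed

\subsection{Proof of Theorem \ref{Th4}}

Part (i) follows from \eqref{mimic} with $t=0$, because $F_0$ is an exact Pareto law.

For (ii), fix $0<t<\min(a,1-\kappa)$, and let $w^*$ be as in the proof of Theorem \ref{Th2}. Choose a closed disc $B\subset\Omega_{1/2}\setminus E$ on which $a-t(1+\re p)\leq-1$. If $w$ is admissible and satisfies \eqref{extra}, then $w^*-w$ is nonnegative and superharmonic on $\Omega_{1/2}\setminus E$, and it is at least $1$ on $B$. So $w^*(0)-w(0)$ is at least the harmonic measure of $\partial B$ at $0$ in $\Omega_{1/2}\setminus(E\cup B)$. This number is positive and does not depend on $w$. Hence $r^{(t)}(a)<r(a)$.

Now use the construction of Section \ref{sec61} with this $t$. Let $\widetilde g(s):=\lambda h(s/s_0)\mathbb I_{\{s<s_0\}}$. Rescale $F_{\widetilde g}$ so that its function $Q$ agrees with that of $F_g$ on $(0,s_0v)$. The resulting law $\widetilde F$ belongs to $\cF(E)$ and has the same index as $F_g$.

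Generate samples from $\widetilde F$ and $F_g$ with the same uniform variables. Since $nv/n^\kappa\to\infty$, their $\lfloor n^\kappa\rfloor$ largest values coincide with probability tending to $1$. By \eqref{mimic}, for large $n$ the laws of these values under $\widetilde F$ and under the contaminated $F_0$ are within $1/2$ in total variation. So the maximal error is at least $\gamma_0\lambda\delta/4$. Any $r'$ strictly between $\max(r^{(t)}(a),0)$ and $r(a)$ has the required property. \qed\bigskip

\noindent\textbf{Conclusion.}\medskip

\noindent For tails of the form \eqref{class}, one obstacle problem gives the best exponent that bias reduction can reach in the presence of outliers. Smooth signed rank weights reach it without any divergence. The results are worst-case statements, and they need a known set $E$ and an expansion valid on a fixed fraction of the distribution. We have not determined the exact logarithmic factors, and we make no claim about performance at moderate sample sizes.

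\section{\textbf{Appendix A}}\label{sec7}

\noindent Throughout, $[A1]$ is assumed and $1/n\leq\varepsilon\leq\varepsilon_0$, with $\varepsilon_0$ small enough.

\begin{lemma}\label{Lr}
The function $r$ is nondecreasing and $1$-Lipschitz, and
\[
\frac{a\rho}{1+2\rho}\leq r(a)\leq\min\{au_1(0),\ u_{1/2}(0)/2\}.
\]
Moreover, $r(a)=au_1(0)$ for $a\leq1/2$, and $r(1)=u_{1/2}(0)/2$.
\end{lemma}

\begin{proof}
Monotonicity and the upper bound follow from the definitions. If $w$ is admissible for $a$, then $w-(a-a')$ is admissible for $a'<a$. This gives the Lipschitz property. With $\ell(p):=(\rho-\re p)/(1+2\rho)$, the function $a\ell$ is admissible, which gives the lower bound. For $a\leq1/2$, the second constraint in \eqref{adm} is redundant.

Let $u$ belong to the family that defines $u_{1/2}$. Put $w=\max(u/2,\ell)$ on $\Omega_{1/2}$, and $w=\ell$ on the rest of $\Omega_1$. Then $w$ is upper semicontinuous and $w\geq\ell$, with equality on the line $\re p=-1/2$. So the submean inequality holds on that line too, and $w$ is admissible for $a=1$.
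\end{proof}

\begin{lemma}\label{Lthick}
For $0<\eta<\rho/2$, let $E^\eta$ be the closed $\eta$-neighbourhood of $E$, and put
\[
\Delta(\eta):=\sup_{0<a\leq1}\frac{r_E(a)-r_{E^\eta}(a)}{a}.
\]
Then $\Delta(\eta)\to0$ as $\eta\to0$. Under $[A2]$, $\Delta(\eta)\leq2\sqrt{\eta/d}$ for $\eta<d$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lr}, the supremum may be restricted to $[1/2,1]$, and pointwise convergence in $a$ is enough. Let $w$ be admissible and let $z>0$. The subharmonic function $\widetilde w:=w-z(1+\re\sqrt{p+1})$ is at most $w-z$, and it tends to $-\infty$ at infinity. So the set $\{\widetilde w\geq0,\ \re p\geq0\}$ is compact and disjoint from $E$. It is then disjoint from $E^\eta$ for small $\eta$. Thus $\widetilde w$ is admissible for $E^\eta$, and $\widetilde w(0)=w(0)-2z$. This proves the first claim.

For the second we use the Beurling--Nevanlinna theorem (Ransford, 1995, Section 4.5). It states that if $u\leq0$ is subharmonic on the unit disc, and its infimum on every circle about $0$ is at most $-1$, then
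\[
u(z)\leq-\frac2\pi\arcsin\frac{1-|z|}{1+|z|}.
\]
The right side is at most $-1+2\sqrt{|z|}$. Apply this to $w/a-1$ on the discs of radius $d$ centred in $E$. It shows that $w-2a\sqrt{\eta/d}$ is admissible for $E^\eta$.
\end{proof}

\begin{lemma}\label{Ldev}
Let $F$ be continuous and $G(s):=n^{-1}\#\{i:Z_i>Q(s)\}$. Under $[C1]$ or $[C2]$, with probability at least $1-n^{-2}$,
\begin{equation}\label{dev}
|G(s)-s|\leq CL\,e(s)\quad\text{for all }0<s<1.
\end{equation}
On the same event, \eqref{dev} also holds with $L$ and $e$ computed from any level in $[\varepsilon,\varepsilon_0]$.
\end{lemma}

\begin{proof}
Under $[C2]$, the data arise from an $F$-sample by replacing a binomial$(n,\varepsilon)$ number of points. The count $\#\{i:X_i>Q(s)\}$ is binomial$(n,s)$ and is nondecreasing in $s$. Apply Bernstein's inequality to the number of replacements and to the counts at $s=j/n$. With probability at least $1-n^{-2}$, for all $s$,
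\[
|G(s)-s|\leq C\Big(\varepsilon+\sqrt{\frac{s\log n}{n}}+\frac{\log n}{n}\Big).
\]
This bound remains true when $\varepsilon$ is increased. If $\varepsilon\leq n^{-1/4}$, then $\log n\leq4L$, and \eqref{dev} follows because $1/n\leq\varepsilon$. Otherwise the right side is at most $C\varepsilon$.
\end{proof}

\begin{lemma}\label{Lerr}
Let $F\in\cF(E)$, and let the real function $W\in C^1(0,\infty)$ vanish outside $[L^3\varepsilon,1]$. If \eqref{dev} holds, then
\[
|T_k(W)-\gamma\widehat W(0)|\leq CL^2\|W\|\quad\text{for all }k\in[v_0n,s_0n/2].
\]
\end{lemma}

\begin{proof}
Put $v=k/n$ and $W(0)=0$. We have $T_k(W)=\int_{\mathbb R}W(k^{-1}\#\{i:\log Z_i>y\})\,dy$. By \eqref{dev}, $G(3s_0/4)\geq v$. So only the values $y=\log Q(s)$ with $s<s_0$ contribute, and
\[
T_k(W)=\int_0^{s_0}W\big(G(s)/v\big)\gamma_F(s)\frac{ds}s.
\]
If $G(s)$ is replaced by $s$, this integral becomes $\gamma\widehat W(0)+\re\sum_jc_j(v/s_0)^{p_j}\widehat W(p_j)$. That is within $M\|W\|$ of $\gamma\widehat W(0)$.

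To bound the effect of the replacement, let $s_2:=v_0L^3\varepsilon/2$. For $s\geq s_2$ we have $e(s)\leq CL^{-3/2}s$, because $n\varepsilon\geq1$. Hence $|G(s)-s|\leq s/2$ there. For $s\leq s_2$, both $s$ and $G(s)\leq G(s_2)$ are below $vL^3\varepsilon$, so the two integrands vanish. For $s>s_2$, we have $|W'|\leq2\|W\|/e(s)$ between $s/v$ and $G(s)/v$. By \eqref{dev},
\[
|W(G(s)/v)-W(s/v)|\leq CL\|W\|.
\]
Since $|\gamma_F|\leq\overline\gamma+M$ and $\log(s_0/s_2)\leq L$, integration completes the proof.
\end{proof}

\begin{lemma}\label{Ldual}
Let $0\leq t<a$, $v=n^{-t}$ and $0<\delta<n^{-r^{(t)}(a)}$. There is a finite sum $P(s)=\re\sum_jc_js^{p_j}$, with $p_j\in E$ and $\sum_j|c_j|\leq1$, such that
\[
|\delta+P(s)|<e(s)/s\quad\text{on }[\varepsilon,v].
\]
\end{lemma}

\begin{proof}
Suppose not. In $C[\varepsilon,v]$, the convex set of the functions $\delta+P$ is then disjoint from the open convex set $\{f:|f(s)|<e(s)/s\text{ for all }s\}$. By the Hahn--Banach theorem, there is a nonzero real measure $\mu$ on $[\varepsilon,v]$ such that the entire function $\phi(p):=\int s^p\mu(ds)$ satisfies
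\[
\int\Big(\frac\varepsilon s+\frac1{\sqrt{ns}}\Big)|\mu|(ds)+\sup_E|\phi|\leq\delta\,\phi(0).
\]
So $\phi(0)>0$, and we normalize it to $1$. Then $|\phi|\leq\delta$ on $E$, and $|\phi(p)|\leq\delta\sqrt n$ for $\re p\geq-1/2$. Also, $|\phi(p)|\leq\delta\varepsilon^{-1}v^{1+\re p}$ on $\Omega_1$. Hence $w:=\log(|\phi|/\delta)/\log n$ is admissible and satisfies \eqref{extra}. But $w(0)=\log(1/\delta)/\log n>r^{(t)}(a)$, which is a contradiction.
\end{proof}

\begin{lemma}\label{LKL}
Let $\gamma_0>0$. For a measurable $g$ on $(0,1)$ with $|g|\leq1/2$, let $F_g$ be the law with
\[
Q(s)=\exp\Big\{\gamma_0\int_s^1(1+g(x))\frac{dx}x\Big\}.
\]
If $g_*=g\,\mathbb I_{(z,1)}$ with $0<z\leq1$, then
\[
\KL(F_g,F_0)\leq\int_0^1g^2,\qquad \TV(F_g,F_{g_*})\leq3\int_0^z|g|.
\]
\end{lemma}

\begin{proof}
Under $F_g$, the density of $\gamma_0^{-1}\log X$ at the point of tail probability $s$ is $s/(1+g(s))$. The laws $F_g$ and $F_{g_*}$ agree below the point of tail probability $z$. Beyond it, this variable has a unit-rate exponential tail under $F_{g_*}$. So, for $s<z$, the log-likelihood ratio of $F_g$ to $F_{g_*}$ is
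\[
\Lambda(s)=\int_s^zg(x)\frac{dx}x-\log(1+g(s)).
\]
By Fubini's theorem, $\TV(F_g,F_{g_*})=\int_0^z(1-\exp(-\Lambda))^+\leq\int_0^z|\Lambda|\leq3\int_0^z|g|$. Taking $z=1$ gives $\KL(F_g,F_0)=\int_0^1\Lambda=\int_0^1\{g-\log(1+g)\}\leq\int_0^1g^2$.
\end{proof}

\begin{proposition}\label{PW}
We have $V_n(\varepsilon)\leq CL^5\exp\{L\Delta(L^{-2})\}\,n^{-r(a)}$.
\end{proposition}

\begin{proof}
Let $\eta=L^{-2}$. Choose $w$ admissible for $E^\eta$ with $w(0)\geq r_{E^\eta}(a)-1/\log n$. Then
\[
A:=\eta^{-1}n^{-w(0)}\leq CL^2\exp\{L\Delta(\eta)\}\,n^{-r(a)}.
\]
By Lemmas \ref{Lr} and \ref{Lthick}, $L^3A\to0$ as $\varepsilon\to0$, uniformly in $n$.

We use the theorem of Ohsawa and Takegoshi (1987) in one variable. It states that if $\psi$ is subharmonic on the unit disc and $\psi(0)>-\infty$, then there is a holomorphic $f$ with $f(0)=1$ and $\iint|f|^2\exp(-\psi)\leq C\exp(-\psi(0))$, where $C$ is absolute. Transfer this to $\Omega_1$ by the map $p\mapsto p/(p+2)$, and take $\psi=2w\log n$. We obtain a holomorphic $f$ on $\Omega_1$ with $f(0)=1$ and
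\[
\iint_{\Omega_1}|f|^2n^{-2w}|p+2|^{-4}\,dx\,dy\leq Cn^{-2w(0)}.
\]
The submean inequality for $|f|^2$ on discs of radius $\eta$ gives
\begin{equation}\label{fb}
|f(p)|\leq CA|p+2|^2\times\begin{cases}1,&p\in E,\\ \sqrt n,&\re p\geq-1/2+\eta,\\ 1/\varepsilon,&\re p\geq-1+\eta.\end{cases}
\end{equation}
We replace $f(p)$ by $\{f(p)+\overline{f(\bar p)}\}/2$. This preserves \eqref{fb} and the value $f(0)=1$. For $x\geq-1+\eta$, define the real function
\[
W_0(s):=\frac1{2\pi i}\int_{\re p=x}\frac{f(p)}{(1+p/2)^6}\,s^{-p}\,dp,\qquad s>0.
\]
By \eqref{fb}, $W_0$ is of class $C^2$ and does not depend on $x$. Letting $x\to\infty$ shows that $W_0(s)=0$ for $s\geq1$. The choices $x=-1+\eta$ and $x=-1/2+\eta$ give
\begin{equation}\label{Wb}
|D^jW_0(s)|\leq CA\,s^{1-\eta}\min\big(1/\varepsilon,\sqrt{n/s}\big)\leq CA\,\frac{s^{1-\eta}}{e(s)},\qquad j=0,1,2.
\end{equation}
By Mellin inversion, $\widehat{W_0}(p)=f(p)(1+p/2)^{-6}$ and $\widehat{DW_0}(p)=-p\widehat{W_0}(p)$ for $\re p\geq0$. Both transforms are bounded by $CA$ on $E$, and $\widehat{W_0}(0)=1$.

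Fix a smooth function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Put $W_1(s):=\chi(s/(L^3\varepsilon))W_0(s)$. Then \eqref{Wb} holds for $W_1$ as well. Since $s^{-\eta}\leq3$ for $s\geq\varepsilon$, we get $e(s)|(D^jW_1)'(s)|\leq CA$ for $j=0,1$. For the same $j$ and for $\re p\geq0$,
\[
\big|\widehat{D^jW_1}(p)-\widehat{D^jW_0}(p)\big|\leq\frac{CA}{\varepsilon}\int_0^{2L^3\varepsilon}s^{-\eta}ds\leq CL^3A.
\]
Therefore $\|W_1\|+\|DW_1\|\leq CL^3A$. For small $\varepsilon_0$ we also have $|\widehat{W_1}(0)-1|\leq1/2$. The function $W_1/\widehat{W_1}(0)$ is feasible in the definition of $V_n(\varepsilon)$, and the bound follows.
\end{proof}

\end{document}
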